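# Self-normalized sup-norms of kernel density estimators: the truncation threshold and a double exponential law beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be a kernel estimator of a density $f$ on the line, with bandwidth $h_n$ of polynomial order and negligible bias. Giné, Koltchinskii and Sakhanenko proved a data-driven double exponential limit for the supremum of $|f_n-f|/f_n^\beta$ over $\{f_n\ge 1/a_n\}$, for $0<\beta<1/2$ and $a_n=O((nh_n)^\theta)$, $\theta<1$. Under part of their conditions on $f$, and for a class of continuous kernels that includes Epanechnikov's, we characterize the sequences $a_n$ for which their limit holds. For regular tails the threshold is explicit, of order $(nh_n/\log n)^{1/(2\beta)}$, and a new limit law appears there, caused by gaps in the sample. Under a condition on the level sets of $f$, we correct the normalization so that the double exponential limit holds for every $a_n\to\infty$, with an error bound. For normal, logistic and Student densities and suitable bandwidths, this bound is a negative power of $n$, uniformly in $a_n$. Under the level set condition we also treat $\beta\ge1/2$ with $\theta<1$.

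## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with density $f$ on $\mathbb R$, and the estimator
$$f_n(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big).$$
For $\beta>0$ and $a>0$, put $\hat D_a=\{f_n\ge1/a\}$ and
$$Z(t)=\frac{\sqrt{nh_n}\,|f_n(t)-f(t)|}{\|K\|_2\,(f_n(t)\vee a^{-1})^\beta},\qquad T_{n,a}=\sup_{t\in\hat D_a}Z(t).\tag{1.1}$$
Giné, Koltchinskii and Sakhanenko [5] showed that $T_{n,a_n}$, centered and scaled by functions of the sample, has a double exponential limit when $\beta<1/2$ and $a_n=O((nh_n)^\theta)$ with $\theta<1$. They left aside the speed of convergence. Under the hypotheses listed below, we determine for $\beta<1/2$ exactly how fast $a_n$ may grow in their theorem. We also give a normalization that needs no upper bound on $a_n$ and comes with a speed of convergence. The exponents $\beta\ge1/2$ are treated as well, though less completely.

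The result of [5] rests on work with deterministic weights [6, 7], which extends the theorem of Bickel and Rosenblatt [1] to the whole line; see [17] for several variables. For the Bickel–Rosenblatt statistic, the speed of convergence is logarithmic [10]. Better approximations have been obtained from accompanying laws ([13], and [12] for projection estimators) and from the multiplier bootstrap [2], on sets where the density or the normalized variance is bounded below. Portier [16] has recently proved a self-normalized inequality on the whole line, which gives conservative bands but no limit law.

These limit theorems all reduce the problem to a Gaussian process. For large $a$, that reduction misses part of (1.1). At the edge of a gap in the sample, a continuous $f_n$ passes through the value $1/a$ while $f$ can be of order $\log n/(nh_n)$. We show that $T_{n,a}$ behaves like the maximum of a Gaussian supremum and an independent variable determined by the gaps. As far as we know, this decomposition and its consequences are new. Several of the tools are not. The division of the line according to the size of $f$ and the use of the KMT approximation follow [5, 6, 7]. Counting the first event of each cluster is a standard device for $m$-dependent sequences [14, 8]. Gaps in nonuniform samples were studied in [3, 9].

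Our standing hypotheses are the following.

**(R)** $f$ is continuous and, for every $r>0$,
$$\omega_r(g):=\sup_{f(t)\ge g^r,\ |s|\le g}\Big|\frac{f(t+s)}{f(t)}-1\Big|=o\Big(\frac1{|\log g|}\Big)\quad\text{as }g\to0.$$

This is part (b) of condition (D) in [5]. Together with integrability, it forces $f$ to tend to zero at infinity.

**(K)** $K$ is a probability density of bounded variation that vanishes off $[-1/2,1/2]$.

**(H)** $n^{\tau-1}\le h_n\le n^{-\tau}$ for some $\tau>0$ and all large $n$.

The next three conditions are used only where stated.

**(K$_\alpha$)** (K) holds, and $\|K\|_2^{-2}\int K(s)K(s+t)\,ds=1-C_K|t|^\alpha+o(|t|^\alpha)$ as $t\to0$, with $C_K>0$ and $0<\alpha\le2$.

**(E)** $K$ is continuous on $\mathbb R$, and $K(x)\ge k_0(1/2-|x|)^q$ on $[-1/2,1/2]$ for some $k_0,q>0$.

**(L)** On some interval $(0,y_1)$, the function $y\mapsto\mathrm{Leb}\{f>y\}$ is locally absolutely continuous, with derivative $-\phi<0$, and $\phi(y')/\phi(y)$ is bounded for $1/2\le y'/y\le2$.

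The triangular, Epanechnikov and biweight kernels satisfy (E). Condition (L) excludes flat stretches of $f$ at low positive levels. We measure the bias by
$$\Delta_n(a)=\sqrt{nh_n\log n}\ \sup_{t:\,f(t)\ge1/(nh_n)}\frac{|\mathbb Ef_n(t)-f(t)|}{(f(t)\vee a^{-1})^{\beta\wedge1/2}}.$$

We end the introduction with the theorem to be improved. Let $\gamma=1/2-\beta$, let $H_\alpha$ be Pickands' constant, and set
$$\Psi_\alpha(v)=\sqrt{2/\pi}\,C_K^{1/\alpha}H_\alpha v^{2/\alpha-1}e^{-v^2/2}.$$
Put $\hat M=\|f_n\|_\infty$ if $\beta<1/2$. For $\beta\ge1/2$, which Theorem 0 does not cover, put $\hat M=1/a_n$. Let $\hat A_n$ be the largest positive solution of
$$\int_{\hat D_{a_n}}\Psi_\alpha\big(\hat A_n(\hat M/f_n(t))^\gamma\big)\,dt=h_n,\tag{1.2}$$
with $\hat A_n=1$ if there is none, and define
$$S_n=\hat A_n\big(\hat M^{-\gamma}T_{n,a_n}-\hat A_n\big).$$

**Theorem 0** ([5, Theorem 1]). *Let $0<\beta<1/2$, and let $a_n$ grow as a power of $n$, with $a_n=O((nh_n)^\theta)$ for some $\theta<1$. Under the hypotheses of [5],*
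$$\Pr\{S_n\le x\}\to\exp\{-e^{-x}\}\quad\text{for all }x\in\mathbb R.\tag{1.3}$$

Those hypotheses imply (R), (K$_\alpha$), (H) and $\Delta_n(a_n)\to0$. They also include positivity and piecewise monotonicity of $f$, a second ratio condition, $\int f^p<\infty$ for some $p<1$, and regular variation of $h_n$. We use none of these additional conditions, and our proofs do not rely on Theorem 0.

## 2. The limit theorems

Write $h=h_n$, $N=nh$, $\ell=\log n$ and $g=\sqrt h$. With $W$ a two-sided Brownian motion, let
$$\xi(t)=\frac1{\|K\|_2}\int K(t-s)\,dW(s),\qquad Q_k(v)=\Pr\Big\{\sup_{[0,k]}|\xi|>v\Big\},\qquad\Psi=Q_2-Q_1,$$
and $\Psi(\infty)=0$. The function $\Psi$ depends only on $K$. The Gaussian exceedances and the gaps will be counted by
$$L_D(u)=\frac1h\int_D\Psi(uf^{-\gamma})\,dt\qquad\text{and}\qquad\Gamma(y)=n\int_{\{Nf>y\}}fe^{-Nf}\,dt.$$
We write $L=L_{\mathbb R}$ if $\beta<1/2$, and $L=L_{\{f\ge1/a\}}$ if $\beta\ge1/2$.

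Let $\tilde f_n$ be the estimator with kernel $K$ and bandwidth $g$. Define $\hat\Gamma$ as $\Gamma$ with $\tilde f_n$ in place of $f$, and set
$$\kappa=\|K\|_2\sqrt N\,a^{-\beta},\qquad \hat L(u)=\frac1h\int_{\hat D_a}\Psi(uf_n^{-\gamma})\,dt,\qquad\hat\Lambda(u)=\hat L(u)+\hat\Gamma(\kappa u).$$
Neither $\hat L$ nor $\hat\Lambda$ involves the unknown density.

**Theorem 1.** *Assume (R), (K) and (H), and fix $\beta>0$ and $\theta\in(0,1)$. There are positive constants $a_0,n_0,c,C$ such that the following hold for all $n\ge n_0$ and $a\ge a_0$.*

*(i) If $\beta<1/2$ and (E) and (L) hold, then*
$$\sup_x\Big|\Pr\{-\log\hat\Lambda(T_{n,a})\le x\}-e^{-e^{-x}}\Big|\le C\big(\omega_{2/\tau}(g)\,\ell+\Delta_n(a)+n^{-c}\big).\tag{2.1}$$
*The same is true with $\sup_{\mathbb R}Z$ in place of $T_{n,a}$.*

*(ii) Inequality (2.1) holds with $\hat L$ in place of $\hat\Lambda$ in each of these cases:*

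- *(a) $\beta<1/2$ and $a\le c(N/\ell)^{1/(2\beta)}$;*
- *(b) $\beta<1/2$ and $\inf\{K(x):K(x)>0\}>0$;*
- *(c) $\beta\ge1/2$, (L) holds and $a\le N^\theta$.*

By (R), the right side of (2.1) tends to zero along every sequence $a_n$ with $\Delta_n(a_n)\to0$.

The second theorem concerns the normalization (1.2). For $\beta<1/2$, let $M=\|f\|_\infty$ and let $A_n$ be the largest solution of $L(M^\gamma A_n)=1$. We will see that $A_n^2\sim2|\log h|$.

**Theorem 2.** *Assume (R), (K$_\alpha$) and (H), and let $a=a_n\to\infty$ with $\Delta_n(a_n)\to0$.*

*(i) If one of (a), (b), (c) holds for all large $n$, then (1.3) holds.*

*(ii) Let $\beta<1/2$ and assume (E). Then (1.3) holds if and only if*
$$\Gamma\big(\kappa M^\gamma(A_n+x/A_n)\big)\to0\quad\text{for every }x\in\mathbb R.\tag{2.2}$$
*If $a_n(\ell/N)^{1/(2\beta)}\to\infty$, then $S_n\to\infty$ in probability.*

*(iii) In the setting of (ii), assume also (L), with $\phi$ regularly varying at zero of index $-1-\rho$, $\rho\ge0$. For large $n$, the equation $\Gamma(m_n)=1$ has a unique solution, and $m_n\sim\log(N^\rho/h)$. Put*
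$$a_n^*=\Big(\frac{\|K\|_2M^\gamma\sqrt N\,A_n}{m_n}\Big)^{1/\beta},\qquad z_n=m_n\big((a_n^*/a_n)^\beta-1\big).$$
*Then (1.3) holds if and only if $z_n\to+\infty$, that is, if and only if*
$$(1-a_n/a_n^*)\log n\to+\infty.$$
*If $z_n\to-\infty$, then $S_n\to\infty$ in probability. If $z_n\to z\in\mathbb R$ and $m_n/A_n^2\to\lambda$, then*
$$\Pr\{S_n\le x\}\to\exp\{-e^{-x}-e^{-z-\lambda x}\}.\tag{2.3}$$

*(iv) If $\beta\ge1/2$, (E) holds and $a_n\ell/N\to\infty$, then (1.3) fails.*

In particular, suppose that (E) and (L) hold in addition to the general assumptions of Theorem 2, and that $a_n=(nh_n)^{s}$ with $s>0$. Then (1.3) holds exactly when
$$s<\max\{1,\,1/(2\beta)\}.$$

Both theorems follow from Proposition 1 below, which requires six lemmas. We first fix some conventions. Constants never depend on $n$, $a$, $t$, $u$ or $y$, and $n$ is large. "With high probability" (w.h.p.) means with probability $1-O(1/n)$. Put
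$$\delta=\omega_{2/\tau}(g)+\Delta_n(a)/\ell+n^{-c_0},\qquad\varepsilon=\delta\ell.$$
Here $c_0>0$ is so small that the finitely many polynomially small quantities met below are $O(n^{-c_0})$. We may assume that $\varepsilon$ is below any given constant: otherwise (2.1) is trivial, and in Theorem 2, $\varepsilon\to0$.

For nonnegative quantities, $\Lambda'\simeq\Lambda$ means $\Lambda'=\Lambda(1+O(\varepsilon))+O(\varepsilon)$. This implies $e^{-\Lambda'}=e^{-\Lambda}+O(\varepsilon)$. Since $g^{2/\tau}\le1/N$, we have, for $|s-t|\le g$,
$$|f(s)/f(t)-1|\le\delta\ \text{ if }Nf(t)\ge1,\qquad Nf(s)\le2\ \text{ if }Nf(t)<1.\tag{2.4}$$
Finally, $K$ is a mixture of indicators of subintervals of $[-1/2,1/2]$ with respect to a finite signed measure. Bounds that are uniform over intervals therefore transfer to kernel sums and Wiener integrals, and $\xi$ has continuous paths.

**Lemma 1.** *For large $v$, $Q_1/3\le\Psi\le Q_1$. Each $G\in\{Q_1,Q_2,\Psi\}$ is locally Lipschitz for large $v$, and $(\log G)'(v)\sim-v$ as $v\to\infty$, off a null set. Under (K$_\alpha$), $\Psi\sim\Psi_\alpha$.*

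*Proof.* Clearly $Q_2\le2Q_1$. Let $E_k=\{\sup_{[k-1,k]}|\xi|>v\}$. The events $E_1$ and $E_3$ are independent, and
$$E_1\cup E_3\subset E_1\cup(E_2\setminus E_1)\cup(E_3\setminus E_2).$$
Hence $2Q_1-Q_1^2\le Q_1+2\Psi$, which gives the first assertion.

Let $\Phi$ be the standard normal distribution function. By Ehrhard's inequality [4], $\zeta_k=\Phi^{-1}(1-Q_k)$ is concave. Gaussian concentration gives $\log Q_k(v)\sim-v^2/2$, so $\zeta_k(v)\sim v$, and concavity yields $\zeta_k'\to1$. Thus
$$(\log Q_k)'=-\zeta_k'\,\frac{\Phi'(\zeta_k)}{1-\Phi(\zeta_k)}\sim-v.$$
Consequently $\Psi'=-v(\Psi+o(Q_2))\sim-v\Psi$.

The covariance of $\xi$ is less than $1$ at nonzero lags. So under (K$_\alpha$), Pickands' theorem [15] gives $\Pr\{\sup_{[0,k]}\xi>v\}\sim k\Psi_\alpha(v)/2$. Since the covariance is nonnegative, $\xi(s)-\xi(t)$ has variance at most $2$. The probability that both $\xi$ and $-\xi$ exceed $v$ on $[0,k]$ is therefore at most $e^{-v^2(1+o(1))}$. Hence $Q_k\sim k\Psi_\alpha$. □

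By considering separately $v\le4\sqrt\ell$ and $v>4\sqrt\ell$, we obtain, for these three functions and all large $v$,
$$G\big(v(1+O(\delta))\big)=G(v)(1+O(\varepsilon))+O(n^{-2}).\tag{2.5}$$

**Lemma 2.** *Let $E_j$, $j\in\mathbb Z$, be events, all but finitely many of them empty. Suppose that $(E_i)_{i\le k}$ and $(E_i)_{i\ge k+2}$ are independent for each $k$, and that $p_j:=\Pr(E_j)\le p\le1/4$. Then, with an absolute implied constant,*
$$-\log\Pr\Big(\bigcap_jE_j^c\Big)=\sum_j\Pr(E_j\setminus E_{j-1})+O\Big(p\sum_jp_j\Big).$$

*Proof.* Let $V_j=\bigcap_{i\le j}E_i^c$ and $r_j=\Pr(E_j\mid V_{j-1})$. Independence of $E_j$ and $V_{j-2}$ gives $r_j\le p_j/(1-r_{j-1})$, so $r_j\le2p_j$ by induction. Moreover, $E_j\setminus E_{j-1}$ is independent of $V_{j-3}$, and $E_j$ is independent of $E_{j-2}\cap V_{j-3}$. Therefore
$$0\le\Pr(E_j\setminus E_{j-1})-\frac{\Pr(E_j\cap V_{j-1})}{\Pr(V_{j-3})}\le p_jr_{j-2}.$$
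The fraction equals $r_j(1-r_{j-1})(1-r_{j-2})$. It follows that $-\log(1-r_j)=\Pr(E_j\setminus E_{j-1})+O(pp_j)$. Now sum over $j$. □

**Lemma 3.** *There is $C_1\ge4$ such that, w.h.p., the following hold at every $t$.*

1. *$N|f_n-\mathbb Ef_n|\le C(\sqrt{\ell Nf}+\ell)$.*
2. *If $Nf\le C_1\ell$, then $Nf_n\le2C_1\ell$. If $Nf\ge C_1\ell$, then $f/2\le f_n\le2f$. If $f\ge N^{-\theta}/4$, then $f_n=f(1+O(\delta))$.*
3. *If $Nf\ge1$, then $\tilde f_n=f(1+O(\delta))$. Otherwise $N\tilde f_n\le3$.*
4. *If $Nf(t)\ge1$, then $\sup_{[t-g,t]}f_n\ge f(t)/2$.*

*Proof.* Let $P$ be the law of $X_1$. Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $k/n$-quantiles of $P$. By monotonicity, w.h.p. every interval $I$ satisfies
$$\big|\#\{i:X_i\in I\}-nP(I)\big|\le C\big(\sqrt{\ell nP(I)}+\ell\big).\tag{2.6}$$
With (2.4) this gives item 1. Since $ng=N/g$, it also gives
$$N|\tilde f_n-\mathbb E\tilde f_n|\le C\big(\sqrt{\ell g(Nf+1)}+\ell g\big).$$
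By (2.4), both $\mathbb Ef_n$ and $\mathbb E\tilde f_n$ are within $\delta f$ of $f$ where $Nf\ge1$, and are at most $2/N$ elsewhere. Items 2 and 3 follow.

For item 4, (2.6) shows that $[t-g+h,t-h]$ contains $ngf(t)(1+o(1))$ observations. Hence $\int_{t-g}^tf_n\ge gf(t)/2$. □

We now distinguish two settings.

- **Case I:** $\beta<1/2$. Here $M=\|f\|_\infty$, $b$ is a small constant chosen below, and $a\ge a_0=4/b$. A set is called *marginal* if it is contained in $\{f<2b\}$.
- **Case II:** condition (c) of Theorem 1 holds. Here $M=b=1/a$, and $a\ge a_0>2/(y_1\wedge\|f\|_\infty)$. A set is called *marginal* if $af=1+O(\delta)$ on it.

Put
$$u_0=\tfrac12M^\gamma\sqrt{|\log h|},\qquad y_0=\tfrac18|\log h|.$$
In Case I we choose $b<M/2$ so small that
$$Q_1(uy^{-\gamma})\le yn^{-2}\quad\text{for }0<y\le2b,\ u\ge u_0,\tag{2.7}$$
and that, w.h.p.,
$$Z\le u_0\quad\text{on }\{C_1\ell/N\le f<2b\}.\tag{2.8}$$
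The first is possible because $Q_1(v)\le e^{-v^2/3}$ for large $v$. The second is possible because Lemma 3 gives $Z\le C\sqrt\ell f^\gamma+C\Delta_n(a)/\sqrt\ell$ on that set, with $C$ independent of $b$.

**Lemma 4.** *(1) In Cases I and II, $L$ is continuous and decreases to zero on $[u_0,\infty)$, and $L(1.1u_0)\ge h^{-1/3}$. Uniformly in $u\ge u_0$, we have $L_D(u)=O(\varepsilon)(L(u)+1)$ for marginal $D$, and w.h.p. $\hat L(u)\simeq L(u)$.*

*(2) $\Gamma(2y_0)\ge h^{-1/6}$. Under (L), uniformly in $y>0$,*
$$e^{-\Gamma(y(1+O(\delta)))}=e^{-\Gamma(y)}+O(\varepsilon),\qquad\text{and w.h.p.}\quad e^{-\hat\Gamma(y)}=e^{-\Gamma(y)}+O(\varepsilon).$$

*Proof.* (1) Finiteness, continuity and monotonicity follow from Lemma 1 and (2.7). Choose $t$ with $f(t)=M$ in Case I, and with $f(t)=(1+2\delta)M$ in Case II. By (2.4) and Lemma 1, the interval $[t-g,t+g]$ contributes $h^{-1/2+1.21/8+o(1)}\ge h^{-1/3}$ to $L(1.1u_0)$.

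In Case I, (2.7) and $\int f=1$ give $L_D\le1/n$ for marginal $D$. W.h.p. $f_n\le2b$ on $\{f<b\}$, so this set also contributes at most $1/n$ to $\hat L$, because $\int f_n=1$. The set $\{f\ge b\}$ has measure at most $1/b$ and w.h.p. lies in $\hat D_a$. On it we compare the two integrands by Lemma 3 and (2.5).

In Case II, let $D$ be marginal and let $D'=\{1\le af\le1+1/\ell\}$. By (L), $\mathrm{Leb}(D)\le C\varepsilon\,\mathrm{Leb}(D')$. If $ua^\gamma\le4\sqrt\ell$, Lemma 1 shows that the values of $\Psi(uf^{-\gamma})$ on $D\cup D'$ are within a constant factor of each other. So $L_D\le C\varepsilon L$. If $ua^\gamma>4\sqrt\ell$, then $L_D\le2ah^{-1}n^{-2}\le2/n$. Next, Lemma 3 gives, w.h.p.,
$$\{af\ge1+C\delta\}\subset\hat D_a\subset\{af\ge1-C\delta\}.\tag{2.9}$$
Hence $\hat L\simeq L_{\hat D_a}\simeq L$, by (2.5) and the bound for marginal sets.

(2) Choose $t$ with $Nf(t)=|\log h|/3$. By (2.4), the interval $[t-g,t+g]$ contributes at least $gh^{-1}h^{1/3}=h^{-1/6}$ to $\Gamma(2y_0)$.

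Assume (L), and let $y_0\le y\le4\ell$. For almost every $z\in[y-1,y+1]$,
$$-\Gamma'(z)=h^{-1}(z/N)\,\phi(z/N)\,e^{-z}.\tag{2.10}$$
These values are within a constant factor of each other, so each is $O(\Gamma(y))$. Hence $\Gamma(y(1+O(\delta)))\simeq\Gamma(y)$. This also holds for $y>4\ell$, because $\Gamma(y)\le ne^{-y}$.

Now let $y\ge y_0$ and use item 3 of Lemma 3. The set $\{Nf>3\ell\}$ contributes $O(1/n)$ to both $\Gamma$ and $\hat\Gamma$. On $\{1\le Nf\le3\ell\}$ the two integrands agree up to a factor $1+O(\varepsilon)$. The set $\{N\tilde f_n>y\}$ lies between the sets $\{Nf>y(1\pm C\delta)\}$. Thus $\hat\Gamma(y)\simeq\Gamma(y)$. For $y<y_0$, all the exponentials in the statement are $O(1/n)$ by monotonicity. □

Let $I_j=[(j-\frac12)h,(j+\frac12)h)$, and let $B(b')$ be the union of those $I_j$ for which $f(jh)\ge b'$.

**Lemma 5.** *In Cases I and II, let $B=B(b')$ with $b'=b(1+O(\delta))$. Then, uniformly in $u\ge u_0$,*
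$$\Pr\Big\{\sup_BZ\le u\Big\}=e^{-L(u)}+O(\varepsilon).$$

*Proof.* The set $B$ consists of $O(1/(bh))=O(n)$ intervals $I_j$. Let $F$ and $F_n$ be the true and empirical distribution functions. The KMT theorem [11] provides a Brownian bridge $W^0$ such that, w.h.p., $\|n(F_n-F)-\sqrt n\,W^0\circ F\|_\infty\le C\ell$. On a suitable probability space,
$$\sqrt n\,W^0(F(x))=Y(x)-F(x)Y(\infty),\qquad Y(x)=\int_{-\infty}^{x/h}\sqrt{Nf(hs)}\,dW(s).$$
Thus, w.h.p. and uniformly in $t$,
$$N(f_n-\mathbb Ef_n)(t)=\int K(t/h-s)\sqrt{Nf(hs)}\,dW(s)-hY(\infty)\,\mathbb Ef_n(t)+O(\ell).$$

Let $t\in I_j\subset B$, and put $d_j=\delta\sqrt{N\ell f(jh)}$. W.h.p. $|Y(\infty)|\le C\sqrt{n\ell}$, so the last two terms are $O(d_j)$. By the definition of $\Delta_n(a)$, so is $N|\mathbb Ef_n(t)-f(t)|$. The Gaussian martingale
$$x\mapsto\int_{j-1}^x\big(\sqrt{Nf(hs)}-\sqrt{Nf(jh)}\big)\,dW(s),\qquad j-1\le x\le j+1,$$
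has variance $O(d_j^2/\ell)$ by (2.4). By the reflection principle, w.h.p. its supremum norm is $O(d_j)$ for all these $j$ at once. Finally, $f_n(t)\vee a^{-1}=f(jh)(1+O(\delta))$ by Lemma 3. We conclude that, w.h.p.,
$$Z(t)f(jh)^{-\gamma}=|\xi(t/h)|(1+O(\delta))+O(\delta\sqrt\ell),\qquad t\in I_j\subset B.$$

Up to probability $O(1/n)$, the event $\{\sup_BZ\le u\}$ therefore lies between the two events $\bigcap_jE_j^c$ given by
$$E_j=\Big\{\sup_{t\in I_j}|\xi(t/h)|>v_j\Big\},\qquad v_j=(1\pm C\delta)\,uf(jh)^{-\gamma},$$
with $E_j$ empty if $I_j\not\subset B$. These events are 1-dependent. Since $v_j\ge\frac14\sqrt{|\log h|}$, Lemma 2 applies with $p=h^{1/33}=O(\delta)$.

If $I_{j-1}$ and $I_j$ both lie in $B$, then $\Pr(E_j\cup E_{j-1})$ is between $Q_2(v_j)$ and $Q_2(v_{j-1})$. Subtracting $Q_1(v_{j-1})$ and using Lemma 1 and (2.5), we get
$$\Pr(E_j\setminus E_{j-1})=L_{I_j}(u)(1+O(\varepsilon))+O(n^{-2}).$$
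For every $I_j\subset B$ we also have $\Pr(E_j)=O(L_{I_j}(u)+n^{-2})$. The intervals $I_j\subset B$ with $I_{j-1}\not\subset B$ form a marginal set. So does the symmetric difference of $B$ and the domain of integration of $L$. Lemmas 2 and 4 now give $-\log\Pr(\bigcap_jE_j^c)\simeq L(u)$. □

We turn to the gaps. For $0<w\le1$, with $\sup\emptyset=0$, let
$$J_w=\sup\big\{Nf(t):\ Nf(t)\le C_1\ell\ \text{ and }(t-wh/2,\,t+wh/2)\text{ contains no observation}\big\}.$$

**Lemma 6.** *Fix $b_*>0$, and let $1-w=O(\delta)$. Let $G$ be an event determined by the observations outside $U=\{f<b_*\}$. Then, uniformly in $G$ and $y>0$,*
$$\Pr(G)e^{-\Gamma(y(1-2\delta))}-C\varepsilon\le\Pr(G\cap\{J_w\le y\})\le\Pr(G)e^{-\Gamma(y(1+2\delta))}+C\varepsilon.$$

*Proof.* Since $\Gamma(2y_0)\ge h^{-1/6}$, monotonicity allows us to assume $y\ge y_0$. The number $P(U)$ is a positive constant. By (2.4), $U$ contains the $g$-neighborhood of $\{Nf\le2C_1\ell\}$.

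Generate the observations in $U$ as the first $\nu$ terms of an i.i.d. sequence with law $P(\cdot\mid U)$. Take this sequence independent of $\nu$ and of the observations outside $U$. Let $\nu_\pm$ be Poisson variables, independent of all these, with means $n(1\pm n^{-1/3})P(U)$. Then $\nu_-\le\nu\le\nu_+$ w.h.p. The first $\nu_\pm$ terms of the sequence form Poisson processes independent of $G$, and adding points can only decrease $J_w$. So it suffices to treat the sure event $G$, with the sample replaced by a Poisson process $\Pi$ of intensity $n'f1_U$, where $n'=n(1\pm n^{-1/3})$.

Call $x\in\Pi$ *exposed* if $(x,x+wh)$ contains no point of $\Pi$. Let $V(y)$ be the event that no exposed point satisfies $y<Nf(x)\le3\ell$. We claim that, up to probability $O(1/n)$,
$$V(y(1-2\delta))\subset\{J_w\le y\}\subset V(y(1+2\delta)).\tag{2.11}$$
For the second inclusion, take $t=x+wh/2$ for an exposed point $x$ and use (2.4).

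For the first inclusion, cut the line into $O(n)$ intervals of $\Pi$-mean $1/(4g)$ and one remainder. A union bound shows that w.h.p. every interval of mean at least $1/(2g)$ meets $\Pi$. If $t$ witnesses $J_w>y$, there is then a last point $x$ of $\Pi$ in $[t-g,t-wh/2]$. It is exposed, and $y(1-\delta)<Nf(x)\le2C_1\ell$. The expected number of exposed points with $3\ell<Nf\le2C_1\ell$ is $O(n^{-2})$. This proves (2.11).

It remains to compute $\Pr(V(y))$ for $y\ge y_0/2$. Let $E_j$ be the event that $[jwh,(j+1)wh)$ contains an exposed point with $y<Nf\le3\ell$. These events are 1-dependent, and each of the intervals contains at most one exposed point. By Mecke's formula,
$$p_j=\Pr(E_j)=\int_{jwh}^{(j+1)wh}1_{\{y<Nf(x)\le3\ell\}}\,n'f(x)\exp\Big\{-n'\int_x^{x+wh}f\Big\}\,dx.$$
The exponent is $-Nf(x)+O(\varepsilon)$. Hence $\sum_jp_j\simeq\Gamma(y)$ and $p_j\le C\ell e^{-y_0/2}=O(\delta)$. Two exposed points have disjoint empty windows, so the two-point Mecke formula gives $\Pr(E_j\cap E_{j-1})\le p_jp_{j-1}$. Lemma 2 yields $-\log\Pr(V(y))\simeq\Gamma(y)$. □

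**Proposition 1.** *The following hold uniformly in $u\ge u_0$. In cases (a), (b) and (c) of Theorem 1,*
$$\Pr\{T_{n,a}\le u\}=e^{-L(u)}+O(\varepsilon).\tag{2.12}$$
*If $\beta<1/2$ and (E) holds, then for every $a\ge a_0$,*
$$e^{-L(u)-\Gamma(\kappa u(1-C\delta))}-C\varepsilon\le\Pr\Big\{\sup_{\mathbb R}Z\le u\Big\}\le\Pr\{T_{n,a}\le u\}\le e^{-L(u)-\Gamma(\kappa u(1+C\delta))}+C\varepsilon.\tag{2.13}$$

*Proof.* In case (c), (2.4) and (2.9) place $\hat D_a$ between two sets $B(b')$ with $b'=b(1+O(\delta))$. Lemma 5 then gives (2.12).

Let $\beta<1/2$ and $B=B(b)$. We work on the event of Lemma 3 and (2.8). There $B\subset\hat D_a$, and $Z\le u_0$ outside $B\cup R$, where $R=\{Nf\le C_1\ell\}$. Choose a constant $C_2$ with $\|K\|_2C_2^\beta u_0\ge2C_1\sqrt\ell$, and put
$$\sigma=C_2N(\ell/N)^{1/(2\beta)}.$$
Since $\beta<1/2$, $\sigma$ is polynomially small. On $R$ we have $N|f_n-f|\le2C_1\ell$, and therefore
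$$t\in R,\ Z(t)>u_0\quad\Longrightarrow\quad Nf_n(t)<\sigma\ \text{ and }\ N/a<\sigma.\tag{2.14}$$
In case (a), with $c\le1/C_2$, the second conclusion is impossible. In case (b) the first is impossible on $\hat D_a$. In both cases, (2.12) follows from Lemma 5.

Assume now (E), and let $w=1-2(\sigma/k_0)^{1/q}=1-O(\delta)$. Suppose that $t\in R$ and $Z(t)>u$. By (2.14) and (E), no observation is at distance less than $wh/2$ from $t$. Also $f_n(t)<f(t)$, since otherwise $Z(t)\le N^{-\gamma}\sigma^{1-\beta}/\|K\|_2<u_0$. Hence
$$\kappa u<\kappa Z(t)\le N|f_n(t)-f(t)|\le Nf(t)\le J_w.$$
Thus $\sup_BZ\le u$ and $J_w\le\kappa u$ together imply $\sup_{\mathbb R}Z\le u$. The event $\{\sup_BZ\le u\}$ is determined by the observations outside $\{f<b/2\}$. Lemmas 5 and 6 give the first inequality in (2.13). The second is trivial.

For the third, suppose $T_{n,a}\le u$. Then $\sup_BZ\le u$, and we claim that
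$$J_1\le1\vee\kappa u(1+C\delta).\tag{2.15}$$
If $N/a\ge\sigma$, then $\kappa u\ge2C_1\ell\ge J_1$. If $N/a<\sigma$, take any $t$ admitted in the definition of $J_1$ with $Nf(t)\ge1$. Then $f_n(t)=0$, whereas $\sup_{[t-g,t]}f_n\ge f(t)/2>1/a$. By continuity, $f_n(s)=1/a$ for some $s\in[t-g,t]$. This point lies in $\hat D_a$, so
$$\kappa u\ge\kappa Z(s)\ge Nf(s)-N/a\ge Nf(t)(1-\delta-\sigma).$$
This proves (2.15). Lemmas 5 and 6 complete the proof, since $\Pr\{J_1\le1\}=O(\varepsilon)$ by Lemmas 4 and 6. □

**Proof of Theorem 1.** Let $T$ be the statistic in question and $F_T$ its distribution function. In part (i) put $\Lambda(u)=L(u)+\Gamma(\kappa u)$. In part (ii) put $\Lambda=L$, and read $\hat L$ for $\hat\Lambda$. By Proposition 1 and Lemma 4,
$$\sup_{u\ge u_0}|F_T(u)-e^{-\Lambda(u)}|=O(\varepsilon),\qquad\text{and w.h.p.}\quad\sup_{u\ge u_0}|e^{-\hat\Lambda(u)}-e^{-\Lambda(u)}|=O(\varepsilon).$$
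Lemma 4 also shows that $e^{-\Lambda(u_0)}$ and all jumps of $e^{-\Lambda}$ on $[u_0,\infty)$ are $O(\varepsilon)$. So $F_T(u_0)$ and all jumps of $F_T$ are $O(\varepsilon)$. The law of $F_T(T)$ is therefore within Kolmogorov distance $O(\varepsilon)$ of the uniform law on $[0,1]$.

With probability $1-O(\varepsilon)$ we have $e^{-\hat\Lambda(T)}=F_T(T)+O(\varepsilon)$, so the same holds for the law of $e^{-\hat\Lambda(T)}$. Finally, $-\log\hat\Lambda(T)\le x$ if and only if $e^{-\hat\Lambda(T)}\le e^{-e^{-x}}$. This gives (2.1), with $c<c_0$. □

**Proof of Theorem 2.** Now $\varepsilon\to0$. In Cases I and II, let $A_n$ be the largest solution of $L(M^\gamma A_n)=1$, and put $u_n(x)=M^\gamma(A_n+x/A_n)$. Lemma 4 gives $M^\gamma A_n\ge1.1u_0$. For $M^\gamma v\ge u_0$ we have $L(M^\gamma v)\le(bh)^{-1}\Psi(v)+1/n$, so $A_n^2\le(2+o(1))|\log(bh)|$. Hence $A_n^2$ is of order $\ell$. In Case I, integrating over a fixed interval on which $f$ is arbitrarily close to $M$ gives the matching lower bound, and $A_n^2\sim2|\log h|$.

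We first show that
$$L(u_n(x))\to e^{-x}.\tag{2.16}$$
On the domain of integration of $L$, put $\vartheta=(M/f)^\gamma\ge1$, and fix $\eta>0$. For a large constant $C_3$, the set $\{\vartheta>C_3\}$ contributes $O(1/n)$ to $L(u)$ when $u\ge u_0$. The measure of $\{\vartheta\le C_3\}$ is at most a constant times that of $\{\vartheta\le1+\eta/2\}$. Indeed, both sets are fixed when $\beta<1/2$, they coincide when $\beta=1/2$, and (L) applies when $\beta>1/2$. By Lemma 1, the set $\{1+\eta<\vartheta\le C_3\}$ therefore contributes $o(L(u))$. On $\{\vartheta\le1+\eta\}$, passing from $u_n(0)$ to $u_n(x)$ multiplies the integrand by $\exp\{-x\vartheta^2+o(1)\}$. Letting $\eta\to0$ proves (2.16).

Define $\hat L_\alpha$ as $\hat L$ with $\Psi_\alpha$ in place of $\Psi$. W.h.p., $\hat M=M(1+O(\delta))$ and $\hat L_\alpha$ is continuous and decreasing on $[u_0,\infty)$. By Lemmas 1 and 4 and (2.16), $\hat L_\alpha(u_n(x))\to e^{-x}$ in probability. Since $\hat M^\gamma\hat A_n$ is the largest root of $\hat L_\alpha=1$, and $\delta=o(A_n^{-2})$, we get $\hat A_n=A_n+o_P(1/A_n)$. Thus, for every $\eta>0$,
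$$\Pr\{T_{n,a}\le u_n(x-\eta)\}-o(1)\le\Pr\{S_n\le x\}\le\Pr\{T_{n,a}\le u_n(x+\eta)\}+o(1).$$
Together with (2.12) and (2.16), this proves (i).

In the setting of (ii), we use (2.13) instead and obtain
$$e^{-e^{-x+\eta}-\Gamma(\kappa u_n(x-2\eta))}-o(1)\le\Pr\{S_n\le x\}\le e^{-e^{-x-\eta}-\Gamma(\kappa u_n(x+2\eta))}+o(1).\tag{2.17}$$
So (2.2) implies (1.3). Conversely, suppose that $\Gamma(\kappa u_n(x_0))$ stays bounded away from zero along a subsequence. Then the upper bound, with $x=x_0-1$ and small $\eta$, contradicts (1.3). If $a_n(\ell/N)^{1/(2\beta)}\to\infty$, then $\kappa u_n(x)=o(\ell)$ for every $x$. By Lemma 4, $\Gamma(\kappa u_n(x))\to\infty$, and so $S_n\to\infty$ in probability.

For (iii), let $y$ be of order $\ell$. Integrate (2.10) over $[y,y+3\ell]$ and use $\Gamma(y+3\ell)\le n^{-2}e^{-y}$. The uniform convergence theorem for regularly varying functions gives
$$\Gamma(y)\sim h^{-1}(y/N)\,\phi(y/N)\,e^{-y}=h^{-1}N^{\rho+o(1)}e^{-y}.$$
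In this range $\Gamma$ is continuous and strictly decreasing. The assertions about $m_n$ follow, as does $\Gamma(m_n+z)\to e^{-z}$, locally uniformly in $z$. By the definition of $z_n$,
$$\kappa u_n(x)=m_n+z_n+x(m_n+z_n)/A_n^2,$$
and $m_n/A_n^2$ is bounded. Hence $\Gamma(\kappa u_n(x))$ tends to $0$ if $z_n\to+\infty$, to $\infty$ if $z_n\to-\infty$, and to $e^{-z-\lambda x}$ under the hypotheses of (2.3). If $z_n$ is bounded above along a subsequence, then (2.2) fails at $x=0$. All of (iii) now follows from (ii) and (2.17).

For (iv), Lemmas 4 and 6 show that $J_1>y_0$ with probability tending to one. There is then a point $t$ with $f_n(t)=0$ and $Nf(t)>y_0$, while $N/a=o(\ell)$. By item 4 of Lemma 3 and continuity, $f_n(s)=1/a$ for some $s\in[t-g,t]$. Hence
$$\hat M^{-\gamma}T_{n,a}\ge\frac{\sqrt{Na}\,(f(s)-1/a)}{\|K\|_2}\ge C^{-1}\sqrt\ell\,\sqrt{a\ell/N}.$$
On the other hand, $\mathrm{Leb}(\hat D_a)\le nh$ and $(\hat M/f_n)^\gamma\ge1$ on $\hat D_a$. So (1.2) forces $\hat A_n=O(\sqrt\ell)$. Therefore $\Pr\{S_n\le0\}\to0$, and (1.3) fails. □

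Theorem 1(i) yields a confidence band on the whole line. For $0<p<1$, let $\hat u=\sup\{u:\hat\Lambda(u)\ge-\log p\}$. W.h.p. the function $e^{-\hat\Lambda}$ is nondecreasing on $[u_0,\infty)$, with jumps $O(\varepsilon)$. So the band
$$f_n(t)\pm\hat u\,\|K\|_2\,(nh_n)^{-1/2}\,(f_n(t)\vee a^{-1})^\beta,\qquad t\in\mathbb R,$$
covers $f$ with probability $p$, up to an error of the order of the right side of (2.1).

As an example, let $f$ be normal, logistic or Student, let $K$ be symmetric, and let $h_n=n^{-s}$ with $1/5<s<1$. Then $\omega_r(g)=O(g|\log g|^{1/2})$. Also $|f''|\le C\sqrt{f(t)}$ on $[t-1,t+1]$, so Taylor's formula gives $\sup_a\Delta_n(a)=O(\sqrt{nh_n^5\log n})$. The bound (2.1) is thus a negative power of $n$, uniformly in $a$. Condition (L) holds with regularly varying $\phi$: the index $\rho$ is $0$ for the normal and logistic densities, and $1/(d+1)$ for Student's density with $d$ degrees of freedom. When $\rho=0$, the threshold in Theorem 2(iii) is
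$$a_n^*\sim\Big(\frac{2\|K\|_2^2\,\|f\|_\infty^{1-2\beta}\,nh_n}{|\log h_n|}\Big)^{1/(2\beta)},$$
and the limit law at $a_n=a_n^*$ is $\exp\{-e^{-x}-e^{-x/2}\}$.

We have not optimized the exponent $c$ in (2.1), and the constants there depend on $f$. For $\beta\ge1/2$, Theorem 2 identifies the critical power of $nh_n$, but it does not determine the logarithmic factor in the threshold.
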